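# The Limits of Folding for Time Petri Nets with Inhibitor Arcs: Finite State-Class Graphs with Uncomputable Clock Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias et al. analyze time Petri nets with inhibitor arcs by a symbolic search that supports predicates on transition clocks. They state that the search terminates whenever the state-class graph is finite. We show that this guarantee fails and that no sound and complete method can provide it. For 1-safe nets with two inhibitor arcs, bounded intervals, no parameters, and at most quadratically many state classes, it is undecidable whether a given clock can reach 1 at a goal marking or is always at most ε there, for any fixed rational 0 < ε < 1. The supremum of that clock can be any left-c.e. real in (0,1], including Chaitin's Ω. The number two is optimal: for non-parametric nets with bounded intervals and a finite state-class graph, clock reachability is decidable if at most one transition can be inhibited.

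## 1 Introduction

Time Petri nets with inhibitor arcs model preemptive real-time systems. An inhibitor arc suspends a transition, whose clock therefore records the execution time consumed so far. Reachability is undecidable even for bounded nets [4]. Tools such as Roméo explore the *state-class graph* [3,16], which determines the reachable markings whenever it is finite.

Arias, Bae, Olarte, Ölveczky, Petrucci, and Rømming [1] use Maude with SMT solving to analyze these nets and their parametric extension. Their framework is meant to combine three features:

- sound and complete reachability analysis;
- state predicates on clocks as well as on markings; and
- termination, by *folding* symbolic states, on every net with a finite state-class graph ([1, Corollary 1], maintained in the journal version [2]).

This paper shows that no algorithm has all three features.

Clock-based searches are known to diverge when a transition has upper bound ∞ [11]. Without inhibitor arcs this is a defect of the search only, since clock reachability remains decidable. Our obstruction occurs with bounded intervals, applies to every algorithm, and also rules out approximation. The table gives the resulting classification of clock reachability for **non-parametric nets with finite state-class graphs**. A *stopwatch* is a transition that has an inhibitor arc.

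| Stopwatches | Bounded intervals | Upper bound ∞ allowed |
|---|---|---|
| 0 | folding terminates [11] | folding may diverge [11]; decidable [7,9] |
| 1 | folding may diverge (**Proposition 1**); decidable (**Theorem 2**) | undecidable (**Corollary 3**) |
| ≥ 2 | undecidable and inapproximable (**Corollary 1**) | undecidable and inapproximable |

Section 3 presents a six-transition counterexample to the termination guarantee. Section 4 contains the main construction. Its net runs a monotone register program *backward*, so that the class graph sees the same cube after every instruction, while one suspended clock records the program's output. The construction also makes a property of markings and elapsed time undecidable, namely whether ∃F_[b,b] p holds for some integer b. Section 5 shows that neither the number of inhibitor arcs nor the gap can be improved. Proofs are in the appendix.

## 2 Preliminaries

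**Nets.** We use the clock semantics of [1], without parameters. Our negative results hold a fortiori with parameters. Each transition t ∈ T has a closed interval J(t) = [l_t, u_t] with rational endpoints, where u_t may be ∞. A net has *bounded intervals* if every u_t is finite.

A transition is *enabled* if the marking contains its input tokens. It is *inhibited* if the place of one of its inhibitor arcs holds at least the weight of that arc. It is *active* if it is enabled and not inhibited. All arcs in our constructions have weight 1.

A *state* (M,c) consists of a marking and a clock c_t for each transition. Clocks are initially 0. There are two kinds of steps.

- A delay δ ≥ 0 adds δ to the clocks of the active transitions, provided that none exceeds its upper bound.
- An active transition t with c_t ∈ J(t) may fire. The clocks of the disabled and the *newly enabled* transitions then become 0. A transition enabled after the firing is newly enabled if it is t, or if it was not enabled once the input tokens of t had been removed.

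*Clock reachability* asks whether some reachable state (M,c) has c ⊨ φ. The input is a net, a marking M, and a Boolean combination φ of rational linear inequalities.

**Zones and state classes.** Let w be a firable sequence of transitions, leading to the marking M_w. Its *zone* Z_w is the set of clock vectors possible immediately after w. This is a computable rational polyhedron. Let θ range over vectors of non-negative *firing delays*, indexed by the transitions enabled in M_w, and put

E_w = { (c,θ) : c ∈ Z_w, and c_t + θ_t ∈ J(t) for all enabled t }.

The *firing domain* D_w is the projection of E_w on θ, and the *state class* of w is C_w = (M_w, D_w). The following fact is standard [3,4].

**Lemma 1.** *E_{wt} is obtained from E_w as follows. Keep the pairs in which t is active and θ_t is least among the active transitions. For each active transition, add θ_t to its clock and subtract θ_t from its firing delay. Fire t, and give each newly enabled t′ an arbitrary firing delay in J(t′).*

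The effect on θ does not depend on c, and we denote it by post_t. Thus C_{wt} is computable from C_w and t. The *state-class graph* has the edges C_w → C_{wt}. Classes are merged only when they are equal. Our constructions therefore also have finite graphs when classes are merged by inclusion or the firing delays are projected away.

**Folding.** A symbolic state of [1] denotes the states reached along some w, either immediately or after a further delay. Folding discards a symbolic state when it is included in a stored one of the same kind. If the search terminates, every successor of a stored symbolic state is included in a stored one, so the stored ones cover all reachable states. Termination therefore implies:

> (F) There is an n such that every reachable state is reachable with at most n firings.

This holds whether the visited states are stored per branch [1] or globally [2].

**Left-c.e. reals.** A real is *left-c.e.* if the set of rationals below it is computably enumerable (c.e.). Chaitin's halting probability Ω ∈ (0,1) is left-c.e. and not computable [6].

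## 3 Folding Can Diverge with One Inhibitor Arc

Consider the following net, with initial marking {p₁, busy, alive, obs, off}.

| Transition | Consumes | Produces | Interval |
|---|---|---|---|
| t₁ | p₁, alive | p₂, alive | [1,2] |
| t₂ | p₂, off | p₃ | [0,1] |
| t₃ | p₃, rung | p₁, busy, off | [0,0] |
| r | busy | rung | [2,2] |
| d | alive | – | [2,2] |
| o (inhibited by off) | obs | – | [0,1] |

**Proposition 1.** *This net has a finite state-class graph and violates (F). Hence folding does not terminate on it.*

After n firings of t₃, the clocks satisfy c_o ≤ n·c_d, and the zones keep growing with n. The firing domain does not see this growth. It allows θ_o ∈ [0, 1 − c_o], so the runs with c_o = 0 already contribute every possible delay. The proof of [1, Corollary 1] fails at this point, because it assumes that ever new clock values require new state classes. The characterization of folding as set inclusion [1, Theorem 5] is not affected.

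## 4 Nets with Uncomputable Clock Bounds

We now hide an arbitrary computation in the part of the zone that the firing domain forgets. For a net N with a distinguished place goal and a transition o with interval [0,1], let

V(N) = { c_o : (M,c) is reachable and M marks goal }.

**Theorem 1.** *From a machine that enumerates a non-empty set S of dyadic rationals in (0,1], one can compute a net N such that:*

1. *N is 1-safe and non-parametric, has two inhibitor arcs, and has integer interval bounds at most 25;*
2. *N has O(|T|²) state classes; and*
3. *V(N) = ⋃_{q∈S} [0,q].*

The theorem follows by composing Lemmas 2 and 3 below.

### 4.1 Monotone Register Programs

**Definition 1.** A *program* has registers y₁,…,y₈ with values in [0,1]. It is a finite directed graph with a node *in*, which has no incoming edge, and a node *out*. Each edge carries an assignment y_i := min(1, f₁,…,f_k), where k ≥ 1 and each f_j has the form

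f = (a₀ + Σ_{j≠i} a_j y_j)/m, with m ≥ 1 and m + a₀ + 2Σ_{j≠i} a_j ≤ 9.  (1)

All coefficients are natural numbers, and the sums range over register indices.

For a path π ending in *out*, let val_π(y) be the final value of y₁ when π is executed from the register vector y. The *outputs* of the program are the numbers val_π(1,…,1), for the paths π from *in* to *out*. Each val_π is monotone and non-negative.

**Lemma 2.** *Given S as in Theorem 1, one can compute a program such that every element of S is an output, and every output is at most some element of S.*

The program repeatedly guesses a number q and a certificate for q ∈ S. A correct certificate multiplies y₁ by a factor slightly above 1 and caps the result at q. An incorrect certificate incurs a penalty that cancels the gain.

### 4.2 Running a Program Backward

We translate a program P into a net N_P. Its fixed part is as follows.

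| Transition | Consumes | Produces | Interval | Inhibited by |
|---|---|---|---|---|
| r₀ | busy₀ | rung₀ | [3,3] | – |
| r_i (1 ≤ i ≤ 8) | busy_i | rung_i | [25,25] | – |
| s | ok | – | [9,9] | off |
| o | obs | – | [0,1] | frozen |

Every other transition moves a single *control token* from one control place to another. We write (A, B, I) for a control transition with interval I that also consumes A and produces B. A sequence of control transitions is linked by fresh control places.

Some control places are declared *measuring*. A transition that enters such a place also consumes off, and one that leaves it also produces off. Hence s is uninhibited exactly while the control token is in a measuring place.

**Rounds.** For each register i there are two kinds of *slot*:

- keep_i = (–, busy₀, [0,0]); (rung_i, busy_i, [0,0]); (rung₀, –, [0,0]);
- guess_i = (busy_i, busy₀, [0,0]); (–, busy_i, [1,2]); (rung₀, –, [0,0]).

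A *round* consists of one slot for each of i = 1,…,8, in this order, followed by the *pause* (–, –, [1,1]). At the beginning of a round, the net *holds* y ∈ [0,1]⁸ if each r_i with i ≥ 1 is enabled and due to fire after 3i − 2 + y_i time units. We use four kinds of round.

- Guess(I) has guess slots for i ∈ I, keep slots elsewhere, and no measuring place.
- Plus(i) has only keep slots. The place after the first transition of slot i is measuring.
- Minus(i) has only keep slots. The place after the second transition of slot i is measuring.
- One has only keep slots. The place before the pause is measuring.

**Tests.** Let Reset = (ok, ok, [0,0]), which resets the clock of s. For f as in (1), the sequence Test(y_i ≤ f) consists of:

- m rounds Plus(i);
- a_j rounds Minus(j), for each register j ≠ i;
- 9 − m − a₀ − 2Σ_{j≠i} a_j rounds One; and
- a final Reset.

**The control graph.** Each node of P is a control place. An edge n → n′ with assignment y_i := min(1, f₁,…,f_k) becomes a *gadget* in the opposite direction, from n′ to n:

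Test(y_i ≤ f₁); … ; Test(y_i ≤ f_k); Guess({i}).

The initial control place is measuring. From it, the following *prologue* leads to *out*:

start = (–, frozen, [0,1]); Guess({1,…,8}); Minus(1); seven rounds One; Reset.

The place goal is the node *in*. From it, a transition end = (–, –, [0,0]) leads to a final control place. The initially marked places are the initial control place, ok, obs, and busy₁,…,busy₈.

**Lemma 3.** *N_P satisfies items 1 and 2 of Theorem 1, and V(N_P) is the union of the intervals [0,v] over all outputs v of P.*

Intuitively, the clock of o is a demand on the output. Each gadget turns a demand on the result of an assignment into a demand on its arguments. The zero demand can always be met, and the class graph sees nothing else.

### 4.3 Consequences

Let 𝒩 be the class of nets that satisfy items 1 and 2 of Theorem 1.

**Corollary 1 (Inapproximability).** *Fix a rational 0 < ε < 1. No algorithm distinguishes the nets in 𝒩 with V(N) = [0,1] from those with ∅ ≠ V(N) ⊆ [0,ε]. In particular, clock reachability is undecidable on 𝒩, even for the predicate c_o ≥ 1.*

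Suppose that an analysis terminates on 𝒩 and returns a sound upper bound on V(N). Then on some net whose true bound is at most ε, it returns nothing better than the trivial bound 1. This applies to every form of folding, extrapolation, or widening.

**Corollary 2 (All possible suprema).** *A real α ∈ (0,1] equals sup V(N) for some N ∈ 𝒩 if and only if it is left-c.e. In particular, there is a single net in 𝒩 with V(N) = [0,Ω). For this net:*

- *it is undecidable, given a rational q, whether goal can be reached with c_o ≥ q; and*
- *for every algorithm that lists only correct rational upper bounds on V(N), there is a δ > 0 such that all listed bounds exceed Ω + δ.*

The arc that freezes o can be traded for unbounded intervals, or for a parametric time bound of the kind used in [1, Section 6.2].

**Corollary 3 (One inhibitor arc).** *The following problems are undecidable for 1-safe non-parametric nets with one inhibitor arc and a finite state-class graph:*

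1. *clock reachability, if the interval [0,∞) is allowed;*
2. *whether a given place p can be marked at an integer time, that is, whether ∃F_[b,b] p holds for some b ∈ ℕ, even if all intervals are bounded.*

## 5 What Remains Decidable

Corollary 1 cannot be proved with fewer inhibitor arcs.

**Theorem 2.** *Clock reachability is decidable for non-parametric nets with bounded intervals, a finite state-class graph, and at most one stopwatch.*

By Proposition 1, the algorithm cannot simply enumerate zones. It examines a run from the moment at which its oldest surviving clock was started. Either this suffix has bounded duration, or the stopwatch is never reset in it and acts as a cost variable.

The gap in Corollary 1 is also optimal, since ε cannot be replaced by 0.

**Proposition 2.** *Consider a non-parametric net with a finite state-class graph and any number of stopwatches. Let t be enabled in a reachable marking M, with u_t < ∞. The minimum of c_t over the reachable states with marking M is rational and computable. It is also decidable whether c_t > 0 in one of these states.*

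## 6 Related Work

*Stopwatch nets.* Berthomieu, Lime, Roux, and Vernadat [4] prove that reachability is undecidable for bounded stopwatch nets. Our lower bounds hold under the stronger assumption of a finite class graph, which makes marking reachability decidable. Gardey, Roux, and Roux [11] study inhibitor-free nets. They show that an infinite upper bound can produce infinitely many zones, and observe that bounded nets with bounded intervals have finitely many. The first phenomenon already conflicts with [1, Corollary 1]. However, it does not cause undecidability, because the reachability relation of a timed automaton is effectively definable in mixed integer-real linear arithmetic [7,9].

*Observers in timed automata.* Fränzle, Shirmohammadi, Swaminathan, and Worrell [10] prove undecidability for timed automata with many cost and reward observers, and decidability of the approximate problem. In our nets, one inequality on one bounded clock is already inapproximable. Our proof of Theorem 2 uses the decomposition of runs into integer runs, as in [10], and the contraction theorem of Brihaye et al. [5].

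*Sources of the techniques.* Storing a number in the phase of a periodic timer is the wrapping technique of [13]. Encoding derivations as equalities of strings goes back to Post. Comparing strings through their radix expansions [15] and amplifying a small advantage by repetition [8,14] come from the theory of probabilistic automata. Guilmant and Ouaknine [12] use such automata to prove inapproximability for weighted timed games. The new ingredient here is the backward simulation, which keeps the exact class graph finite.

## 7 Concluding Remarks

We have shown that a finite state-class graph determines the least value of a bounded clock and whether the clock can be positive, but does not allow its supremum to be approximated. A termination guarantee based only on this graph must therefore restrict either the predicates or the nets. For non-parametric nets with bounded intervals, the boundary lies exactly between one and two stopwatches. We have not determined the complexity of the problem in Theorem 2, or whether it stays decidable when a single stopwatch is combined with parameters.

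## A Proofs of the Results

### A.1 Proof of Lemma 1

The described step is a legal delay followed by a legal firing. It preserves c_{t′} + θ_{t′} for every transition t′ that stays enabled without being newly enabled. Its results therefore lie in E_{wt}.

Conversely, let (c′,θ′) ∈ E_{wt}, where c′ arises from c ∈ Z_w by a delay δ and the firing of t. Put θ_t = δ. For each t′ that stays enabled without being newly enabled, put θ_{t′} = θ′_{t′} + c′_{t′} − c_{t′}. For every other t′ enabled in M_w, put θ_{t′} = u_{t′} − c_{t′}, or a sufficiently large number if u_{t′} = ∞. Then (c,θ) ∈ E_w, and the step produces (c′,θ′) from it. ∎

### A.2 Proof of Proposition 1

Divide a run into cycles, each ending with t₃. Suppose that a cycle begins with c_d = z and c_o = c. Measured from its beginning, t₁ fires at a time e ∈ [1, 2−z], t₂ at a time f ∈ [e, e+1], r at time 2, and t₃ at time max(2,f). At the end of the cycle,

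z′ = max(2,f) − e ∈ [z,1] and c′ ≤ c + max(2,f) − f ≤ c + z′.

By induction, c ≤ nz after n cycles. Choosing e = f = 2 − 1/n in each of n cycles, without firing o, reaches the initial marking with c_r = 0, z = 1/n, and c = 1. This state can occur only at the end of a cycle, and by the inequality it needs at least n cycles. So (F) fails.

We next show by induction that the zone at the end of every cycle contains (z′,c′) = (z′,0) for all z′ ∈ [0,1]. Start the cycle from (0,0), which is available initially and by the induction hypothesis.

- If t₁ precedes r in the firing sequence, choose e = 2 − z′ and f = 2. Both orders of t₂ and r are then possible.
- If r precedes t₁, choose e = 2 and f = 2 + z′.

In both cases o is active for zero time. It can fire at any position between t₂ and t₃ if the sequence requires it.

The firing domain after t₃ is thus always given by θ_{t₁} ∈ [1,2], θ_r = 2, θ_d ∈ [1,2] and, if obs is marked, θ_o ∈ [0,1]. A cycle has at most five firings, and after a firing of d only r can fire. By Lemma 1 there are finitely many classes. ∎

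### A.3 Proof of Lemma 2

*Certificates.* For a binary word κ = b₁…b_n, let

q(κ) = (1 + Σ_j b_j 2^{j−1}) / 2ⁿ.

This is the result of starting from Q = 1 and applying Q := (Q + b_j)/2 for j = 1,…,n. Every dyadic rational in (0,1] has this form. The language L = {κ : q(κ) ∈ S} is c.e., so we can compute an unrestricted grammar for it, with start symbol σ.

Consider a nondeterministic finite automaton with three output tapes g, h, κ and a fresh letter #. It proceeds as follows.

1. It writes σ# on h.
2. Any number of times, it chooses a rule λ → μ and, letter by letter, two words α and β. It writes αλβ# on g and αμβ# on h.
3. It chooses a binary word x, writes x# on g and x on κ, and stops.

We have g = h exactly when the chosen steps form a derivation of x from σ. Hence L is the set of words κ written by the runs with g = h.

Encode the letters on g and h by distinct words of equal length over {1,2}. From now on, g and h denote the encoded words. Let ⟨a₁…a_n⟩ be the ternary fraction 0.a_n…a₁. This map is injective because no digit is 0. Both ⟨g⟩ and ⟨h⟩ are multiples of γ = 3^{−|g|−|h|}, so

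g ≠ h implies |⟨g⟩ − ⟨h⟩| ≥ γ.  (2)

*The program.* Name the registers v = y₁, X, X̄, Y, Ȳ, G, Q, and W. An assignment that mentions its own target is split into two, using the scratch register W. An edge with no other effect carries W := 0.

The program first sets v to a fixed q₀ ∈ S, using the updates of Q above. We find q₀ by running the enumeration of S. The program then executes any number of *blocks* and exits. A block sets

X, Y := 0;  X̄, Ȳ, G := v;  Q := 1,

and follows one run of the automaton with these updates:

- for a digit a on g: X := (X + av)/3, X̄ := (X̄ + (2−a)v)/3, and G := G/3;
- for a digit a on h: the same updates with Y and Ȳ in place of X and X̄;
- for a bit b on κ: Q := (Q + b)/2.

The block ends with v := min(1, Q, X + Ȳ + G, X̄ + Y + G). All these assignments satisfy (1).

*Correctness.* Before the last assignment of a block, no expression exceeds 1, and by induction

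X = v⟨g⟩, X̄ = v − X, Y = v⟨h⟩, Ȳ = v − Y, G = vγ, Q = q(κ).

The block therefore replaces v by

v′ = min( q(κ), v·(1 + γ − |⟨g⟩ − ⟨h⟩|) ).

If g ≠ h, then v′ ≤ v by (2). If g = h, then v′ ≤ q(κ) ∈ S. So v is always at most some element of S.

For q ∈ S, choose a run with g = h and q(κ) = q. Repeating its block n ≥ 1 times gives min(q, q₀(1+γ)ⁿ), which equals q for large n. ∎

### A.4 Proof of Lemma 3

*Rounds.* Suppose that a round begins at time 0 with the net holding y. Slot i begins at time 3i − 3 and starts r₀.

- In a keep slot, r_i fires at time 3i − 2 + y_i and is restarted immediately.
- In a guess slot, r_i is disabled at time 3i − 3, before it is due. It is restarted at time 3i − 2 + y′_i, for an arbitrary y′_i ∈ [0,1].

In both cases the restart occurs strictly inside the slot. The transition r₀ fires at time 3i, and the slot ends immediately. Thus the round lasts 25 time units, and the order of its firings is fixed apart from a possible firing of s. Since r_i has interval [25,25], the net afterwards holds y with the guessed coordinates replaced.

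The first round of the prologue also behaves in this way. It disables every r_i with i ≥ 1 by global time 22, before any of them is due. It follows from this description that the net is 1-safe. The rest of item 1 is clear from the construction.

*Tests.* The rounds Plus(i), Minus(j), and One spend 1 + y_i, 2 − y_j, and 1 time units, respectively, in their measuring places. The total for Test(y_i ≤ f) is

m(1 + y_i) + Σ_{j≠i} a_j(2 − y_j) + 9 − m − a₀ − 2Σ_{j≠i} a_j = 9 + m(y_i − f(y)).

The clock of s is 0 when the test begins. So the test can be traversed without firing s if and only if y_i ≤ f(y), and it then ends with c_s = 0. If s fires, ok is lost and the controller stops at the next Reset. The timers r₁,…,r₈ then fire once more, in order, and the net is dead. The timers run out in the same way after end.

Suppose that start fires at time c ∈ [0,1]. If o has not fired by then, it stays inhibited forever with clock c. The prologue measures c + (2 − y₁) + 7 time units, so it can be completed if and only if c ≤ y₁.

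*Zones.* Call w a *checkpoint* if its last firing moves the control token to a node n of P. The gadgets completed in w, read backward, form a path π from n to *out*. At a checkpoint, all clocks other than c_o are determined by the held vector y. We claim that, if o does not occur in w, then

Z_w = { (c_o, y) : y ∈ [0,1]⁸ and 0 ≤ c_o ≤ val_π(y) }.  (3)

After the prologue, π is empty and val_π(y) = y₁, so (3) holds. Now append the gadget of an edge e with assignment y_i := min(1, f₁,…,f_k). A pair (c_o, y′) is reached exactly when some (c_o, y) in (3) satisfies

y_j = y′_j for all j ≠ i, and 0 ≤ y_i ≤ min(1, f₁(y′),…,f_k(y′)).

Here we used that f₁,…,f_k do not depend on y_i. The range for y_i is non-empty. By monotonicity, val_π(y) is largest at the right end of this range, where it equals val_{eπ}(y′). This proves (3).

If o occurs in w, then c_o = 0. Firing o and start at time 0, and choosing y_i = 0 in the induction step, shows that y again ranges over the whole cube.

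The place goal is marked only at checkpoints with n = *in*. By (3) and monotonicity, V(N_P) is as stated.

*Classes.* At every checkpoint, the zone contains (0,y) for all y ∈ [0,1]⁸. The firing domain is therefore the product of:

- [3i−2, 3i−1] for each r_i with i ≥ 1;
- {9} for s;
- {0} for each enabled control transition; and
- [0,1] for o, if obs is marked.

Each node thus has at most two checkpoint classes. By Lemma 1, every other class is determined by the last checkpoint class, or the initial class, and the firings since then.

In a gadget with ℓ control transitions, these firings are determined by their number, which is O(ℓ), and by the position of s if it occurs. This gives O(ℓ²) possibilities. The prologue and the part after goal contribute a constant. Summing over the gadgets gives O(|T|²) classes. ∎

### A.5 Proofs of Corollaries 1–3

**Corollary 1.** Choose a dyadic q₀ ∈ (0,ε]. Given a Turing machine, let S contain q₀, and also 1 if the machine halts. By Theorem 1, V(N) = [0,1] if the machine halts, and V(N) = [0,q₀] otherwise. ∎

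**Corollary 2.** For a left-c.e. α, apply Theorem 1 to the dyadic rationals in (0,α). This gives V(N) = [0,α). Conversely, the states reached along a given firing sequence form a computable rational polyhedron. Enumerating all sequences shows that sup V(N) is left-c.e.

For α = Ω, the predicate c_o ≥ q is reachable at goal exactly when q < Ω, which is undecidable. Finally, a c.e. set of rational upper bounds with infimum Ω would make Ω computable. ∎

**Corollary 3.** Take the nets of Corollary 1 with q₀ = 1/4. The transition o imposes no timing constraint beyond that of start. Hence V(N) is also the set of firing times of start in the runs that reach goal.

(1) Remove the inhibitor arc of o and give o the interval [0,∞). Add a transition o′ with interval [0,∞) that consumes frozen. Neither transition constrains the rest of the net. Each contributes a factor [0,∞) to the checkpoint domains while it is enabled. So there are finitely many checkpoint classes, and the number of firings since the last checkpoint remains bounded. The class graph is therefore finite. While obs and frozen are both marked, c_o − c_{o′} is the firing time of start. A state that marks goal, obs, and frozen and has c_o − c_{o′} ≥ 1 is thus reachable if and only if the machine halts.

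(2) Delete o. Replace end by a transition from goal to a new place p, with interval [1/2,1/2], and a transition that empties p, with interval [0,0]. The class graph stays finite. In a run that fires start at time c and reaches goal after n rounds, p is marked exactly at time c + 25n + 1/2. This is an integer if and only if c = 1/2, which is possible if and only if the machine halts. ∎

### A.6 Proof of Theorem 2

We use the following contraction theorem [5, Section 3]. Consider a hybrid automaton with constant non-negative rates in each location, resets to zero, and guards and invariants that compare single variables with integers. For every time bound, one can compute a number K such that any two states connected by a run within that time bound are connected by a run with at most K edges.

Scale the net and φ so that all interval bounds are integers at most U, where U ≥ 1. We may assume that φ is a conjunction of strict and non-strict inequalities. Let s be the stopwatch, if there is one. Compute the class graph.

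**Step 1: restarting from a class.** Define a hybrid automaton 𝒜 with a variable x_t for each transition t. Its locations are the pairs (M′,O), where M′ is a reachable marking and O is a set of enabled transitions, called *old*. The automaton follows the semantics of the net, except that an old transition has the interval [U,U]. A transition leaves O when it is disabled or newly enabled.

An *entry* is a class (M′,D) together with the set F of transitions newly enabled by some edge into that class. The initial class is also an entry, with F the set of all enabled transitions. The *start states* of an entry have the location (M′,O), where O consists of the enabled transitions outside F. Their valuations are given by

x_t = U − θ_t for t ∈ O, and x_t = 0 otherwise, where θ ranges over D.

These valuations form a rational polytope.

*Soundness.* Suppose that 𝒜 reaches ((M,∅),x) from a start state given by θ. Choose a sequence w that realizes the entry, and a vector c with (c,θ) ∈ E_w. The net can copy the run of 𝒜 from (M_w,c). Indeed, an old transition t is active for at most θ_t time units and fires only after exactly θ_t, and c_t + θ_t ∈ J(t). The clocks outside O agree throughout. So (M,x) is reachable in the net.

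*Completeness.* Consider a run of the net to (M,c). For each transition enabled at the end, take the last position at which it was newly enabled, counting the initial state as such a position. Cut the run at the earliest of these positions. If nothing is enabled at the end, cut after the last firing and omit the final delay.

The cut determines an entry. The current enabling period of each old transition t ends within the suffix. If it ends with the firing of t, let θ_t be the time for which t is active between the cut and that firing. For every other transition enabled at the cut, let θ_t be u_t minus its clock at the cut. Then θ lies in the firing domain, and the suffix is a run of 𝒜 from the corresponding start state to ((M,∅),c).

If the cut position comes from a transition other than s, the duration of the suffix equals the final clock of that transition. So one of the following holds:

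- **(a)** the suffix lasts at most U time units; or
- **(b)** s ∈ F, and s is not fired, disabled, or newly enabled during the suffix.

It remains to search for these two kinds of run from each of the finitely many entries. For (a), the contraction theorem lets us examine all paths of at most K edges by linear arithmetic. (Idle self-loops account for a final delay.) By soundness, any run found is a valid witness.

**Step 2: case (b) as a cost problem.** Keep only the edges of 𝒜 that do not fire, disable, or newly enable s. Then x_s starts at 0 and never decreases, so its invariant need only be checked at the end. We remove x_s from the valuations and treat it as a cost k.

Fix a path π from the location of the entry to (M,∅). A *timing* of π consists of an initial valuation x ∈ [0,U]^{T∖{s}}, zero on disabled transitions, and delays before each edge and after the last one, such that the remaining guards and invariants hold. We require all delays to be at most U. This loses nothing, since a longer delay of the net is possible only when no transition is active.

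Every t ≠ s runs at rate 1 throughout each of its enabling periods. In terms of the timestamps and the variables −x_t, the timings are therefore defined by non-strict difference constraints with integer bounds. By total unimodularity, they form a polytope with integer vertices. The final valuation x′ and the cost k are linear functions of the timing. Hence the set R_π of possible triples (x,x′,k) is the convex hull of the triples given by integer timings.

Let B = {0,…,U}^{T∖{s}}. Let Γ ⊆ B×B be the set of pairs (a,b) of initial and final valuations of the integer timings of π. Let lo_{ab} and hi_{ab} be the least and greatest costs of those timings. Writing ρ for a probability vector on Γ, we obtain

R_π = { (Σ ρ_{ab}·(a,b), k) : ρ·lo ≤ k ≤ ρ·hi }.

Let H_Γ be the set of pairs (ρ,k) with 0 ≤ k ≤ u_s such that, for (x,x′) = Σ ρ_{ab}·(a,b), the valuation x is a start valuation and (x′,k) satisfies φ. This set is bounded and is defined by finitely many strict and non-strict rational linear inequalities. It depends on π only through Γ.

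The path π yields a witness exactly when some point of H_Γ satisfies ρ·lo ≤ k ≤ ρ·hi. The two closed sets {ρ·lo ≤ k} and {k ≤ ρ·hi} cover H_Γ, which is convex and hence connected. So the condition is equivalent to:

H_Γ meets {ρ·lo ≤ k}, and H_Γ meets {k ≤ ρ·hi}.  (4)

**Step 3: a finite abstraction.** Compute an integer Λ such that Λρ_{ab} > U for every non-zero coordinate ρ_{ab} of every vertex of the closure of every non-empty H_Γ. This is possible because there are finitely many sets Γ ⊆ B×B. We claim that capping all entries of lo and hi at Λ does not change (4).

At a vertex (ρ,k), capping preserves the sign of ρ·lo − k. If an entry with ρ_{ab} > 0 is capped, then the expression is positive both before and after. Otherwise its value does not change. The same holds for hi.

These signs determine (4). A non-empty H_Γ is a union of relative interiors of faces of its closure. The relative interior of a face consists of the convex combinations of its vertices with all weights positive. An affine function is therefore non-positive somewhere on it exactly when the function is negative at some vertex or zero at all vertices. The case of non-negative values is symmetric. This proves the claim.

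Regard lo and hi as matrices indexed by B, undefined outside Γ. Under concatenation of delay and edge steps, they compose by the (min,+) and (max,+) products, respectively. Since costs are non-negative, the capped product is determined by the capped factors. There are finitely many triples consisting of a location and two capped matrices. A finite search finds all those that arise from paths, and we test (4) on each one with location (M,∅). ∎

### A.7 Proof of Proposition 2

By the definition of E_w, the minimum of c_t over Z_w equals u_t minus the maximum of θ_t over D_w. Delays do not decrease clocks. The required minimum is thus found by linear programming over the finitely many classes with marking M.

For the second claim, let

X_w = { θ : (c,θ) ∈ E_w for some c with c_t > 0 }.

Suppose that θ ∈ X_w lies in the relative interior of a face of D_w. Every other point θ′ of that relative interior is a convex combination of θ, with positive weight, and some point of the face. Since E_w is convex and c_t ≥ 0 on it, θ′ ∈ X_w. So X_w is a union of relative interiors of faces of D_w, and there are only finitely many pairs (C_w, X_w).

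These pairs can be computed by a forward search, starting with X = ∅. By Lemma 1, X_{wt′} is empty if t is disabled or newly enabled after t′ fires. Otherwise,

X_{wt′} = post_{t′}( X_w ∪ { θ ∈ D_w : t is active in M_w and θ_{t′} > 0 } ).

Finally, a state with marking M and c_t > 0 is reachable exactly when some pair with M_w = M satisfies one of two conditions. Either X_w ≠ ∅, or t is active and some θ ∈ D_w is positive on all active transitions. Both conditions are decidable. ∎
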